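# The Square-Root Law of Semantic Overlap: Sharp Label Complexity of Off-policy Evaluation for Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation scores a new language model with human labels collected on an older one. For responses of $H$ tokens, importance weighting can need $e^{\Theta(H)}$ labels. OTROPE (Xiang et al., 2026) rests on the premise that two models overlap far better in an embedding space. We determine how much better, for embeddings that pool local features and for arbitrary autoregressive behavior models whose next-token probabilities are bounded below. If the proxy judge's residual is merely Lipschitz in the embedding, the worst case stays exponential. If it is a polynomial of degree $k\le\frac15\log_2H$ and each feature sees $m$ consecutive tokens, the label complexity at fixed accuracy is

$$\exp\Big\{\Theta\big(\min\{H,\;k(m+\sqrt H)\}\big)\Big\}.$$

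A likelihood-free regression attains this bound for every target model. The lower bound holds even with known likelihoods. The upper bound comes from a new Remez-type inequality for history-dependent sources. The same $e^{\Theta(\sqrt H)}$ law governs change of measure for additive rewards in Markov decision processes with history-dependent logging.

## 1 Introduction

Human ratings of large language models (LLMs) are expensive, and the rated models are soon replaced. Off-policy evaluation (OPE) reuses those ratings: it estimates the value of a target model from labeled responses of a behavior model. Xiang et al. (2026) proposed doing this by transporting labeled residuals in a semantic embedding space, where the two models are expected to overlap well. Their guarantees assume this overlap. We ask how much of it follows from the way language models generate text.

Three obstacles stand in the way. **First, per-token differences compound.** Models with similar next-token probabilities can have exponentially large sequence-level ratios. **Second, the behavior model reads its whole prefix.** Its later tokens can cancel the effect of earlier tokens on the embedding, so arguments based on independence or Markov logging fail. **Third, a label scores the whole response.** It does not reveal which tokens earned the score.

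Known change-of-measure bounds that avoid exponential dependence on length restrict the behavior distribution, for example to be nearly uniform or Markov. We assume only a lower bound on next-token probabilities. The answer is then neither polynomial nor exponential in the length.

The paper makes four **contributions**.

- We prove that a function of $k$ spans at a time, each of $m$ tokens, reaches an $e^{-L}$ fraction of its maximum with probability at least $e^{-L}$, where $L=O(k(m+\sqrt H))$ (Theorem 4.2).
- We deduce that a likelihood-free residual regression evaluates every target model with $e^{O(L)}$ labels (Theorem 4.3). Nonnegative weights can need $e^{\Omega(H)}$ labels even for linear residuals (Proposition 1).
- We prove a matching lower bound in $H$, $m$ and $k\le\frac15\log_2H$, using behavior models whose next-token laws are nearly uniform (Theorems 4.4 and 4.5).
- We extend the law to multi-turn interactions with additive rewards (Theorem 4.6).

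**Related Work.** The closest results are those of Swaminathan et al. (2017), Jia et al. (2025) and Kalavasis et al. (2024). The first evaluates additive slate rewards and obtains polynomial bounds for logging policies that dominate a multiple of the uniform law. The second transfers additive trajectory rewards at a cost polynomial in $H$ under Markov logging. The third transfers low-degree polynomials using comparisons with log-concave measures or low-influence conditions. To our knowledge, neither a subexponential upper bound nor a superpolynomial lower bound was known for our setting, even when $k=m=1$. Appendix A gives further context.

## 2 Preliminaries

**Problem Setup.** A prompt $x\sim\Phi$ receives a response $y\in\mathcal A^H$, where the vocabulary $\mathcal A$ has $v\ge2$ tokens. Let $P$ and $Q$ be the laws of $z=(x,y)$ under the behavior policy $\pi_0$ and the target policy $\pi$. We observe two independent i.i.d. samples:

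- $\mathcal D_1=\{(z_i,G_i)\}_{i=1}^n$, with $z_i\sim P$, $G_i\in[0,1]$ and $\mathbb E[G_i\mid z_i]=g^*(z_i)$;
- $\mathcal D_2=\{\tilde z_j\}_{j=1}^N$, with $\tilde z_j\sim Q$.

Labels may thus be noisy, as preference votes are. A fixed proxy $\hat g$ takes values in $[0,1]$, and $r=g^*-\hat g$ is its residual. The estimand is $V^*(\pi)=\mathbb E_Q\,g^*$.

**Pooled Embeddings.** A *pooled embedding of span $m$*, for $1\le m\le H$, has the form

$$e(x,y)=\sum_{t=1}^H\phi_t\big(x,\;y_{\max(1,t-m+1)},\dots,y_t\big)\in\mathbb R^d,$$

with arbitrary maps $\phi_t$. Examples are weighted $m$-gram counts, mean pooling of an encoder with receptive field $m$, and linear projections of these.

A function of $y$ has *order $(k,m)$* if it is a sum of terms, each depending on at most $k$ runs of at most $m$ consecutive tokens. For each fixed prompt, a polynomial of degree $k\ge1$ in $e$ has order $(k,m)$.

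**Reweighted Estimators.** Prediction-powered inference (Angelopoulos et al., 2023) and OTROPE both have the form

$$\widehat V_w=\frac1N\sum_{j=1}^N\hat g(\tilde z_j)+\sum_{i=1}^n w_i\big(G_i-\hat g(z_i)\big),\qquad w_i\ge0,\quad\sum_iw_i=1. \tag{1}$$

The former uses uniform weights. The latter minimizes a Wasserstein distance between the embedded samples.

## 3 Off-Policy Evaluation by Residual Regression

### 3.1 Toy Example

Take tokens $\pm1$ and cut the response into blocks of length $\ell$, with block averages $\xi_1,\xi_2,\dots$. For a small constant $\zeta$, consider

$$f=\zeta-\big(\xi_1+\xi_2/2+\xi_3/4+\cdots\big).$$

The behavior model can bias each block slightly so that it cancels the error left so far. Then $|f|\lesssim2^{-H/\ell}$, unless some block has a large deviation, which has probability about $e^{-c\ell}$. Choosing $\ell\asymp\sqrt H$ gives $\mathbb E_Pf^2\le e^{-c\sqrt H}$. Under the uniform target, however, $\mathbb E_Qf=\zeta$. A residual proportional to $f$ is almost invisible in the logs and still changes the target value.

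Appendix B.5 makes this sketch rigorous. It leaves two questions. Could a cleverer model hide a nonlinear residual far better? And what is the role of the degree? The power $f^k$ yields only the exponent $\sqrt{kH}$, whereas the truth is $k\sqrt H$.

### 3.2 The Estimator

Recovering such a residual requires extrapolation, which ordinary regression provides. The estimator below is standard; the contribution is its analysis.

> **Algorithm 1: Residual regression**
>
> 1. Fit $G_i-\hat g(z_i)$ on $e(z_i)$ by least squares, over polynomials of degree at most $k$. Call the fit $\hat p$.
> 2. Let $\hat r$ be $\hat p\circ e$ clipped to $[-2,2]$.
> 3. Return $\widehat V=N^{-1}\sum_{j}\{\hat g(\tilde z_j)+\hat r(\tilde z_j)\}$.

It solves one linear regression with $D=\binom{d+k}{k}$ features and uses no token probabilities.

## 4 Theoretical Results

We begin with what cannot work, then give the upper bound, the lower bound and the multi-turn extension. All proofs are in Appendix B.

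Write $U$ for the uniform law on $\mathcal A^H$. For $\eta\in(0,1)$, call a policy *$\eta$-uniform* if all its next-token probabilities lie in $[(1-\eta)/v,(1+\eta)/v]$. Our lower bounds use a single prompt.

### 4.1 Limitations of Nonnegative Weights and Lipschitz Residuals

**Proposition 1 (Exponential barriers).** *For each $\eta$ there are an $\eta$-uniform $\pi_0$ and a scalar pooled embedding of span $1$ with the following properties. Let $\pi=U$ and $\hat g\equiv1/2$.*

*(a) For some linear residual, with probability at least $1-ne^{-\eta^2H/32}$, every estimator of the form (1) has error at least $\eta/8$.*

*(b) Every estimator has mean absolute error at least $\frac{\eta}{64}(1-ne^{-\eta^2H/32})$ for some residual that is infinitely differentiable and $1$-Lipschitz in $e$.*

In this example the two embedded laws have the same finite support. The support and lower-mass assumptions of Xiang et al. therefore hold, but with a constant that is exponentially small in $H$.

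### 4.2 Semantic Overlap and Convergence Rate

**Assumption 1 (Token floor).** Every next-token probability of $\pi_0$ is at least $\delta>0$. We write $\Lambda=\log(1/\delta)\ge\log2$.

Any softmax model with bounded logits satisfies this assumption. Its dependence on the prefix is unrestricted, and nothing is assumed about $\pi$.

**Lemma 4.1.** *Let $B_1,\dots,B_T$ take values in finite sets. Suppose that, given any history, each value of $B_s$ has conditional probability at least $q$. If $f$ is a sum of functions of at most $j$ of these variables, then*

$$\mathbb P\Big(|f(B_1,\dots,B_T)|\ge\tfrac12\,16^{-jT}\,\|f\|_\infty\Big)\ge q^{\,j}.$$

The proof shows that controlling $j$ of the variables keeps $|f|$ above this threshold, whatever the others do. The threshold does not depend on $q$ or on the sizes of the sets. We may therefore group tokens into long blocks and optimize the block length.

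**Theorem 4.2 (Square-root law).** *Suppose Assumption 1 holds, and let*

$$L=\min\big\{H\Lambda,\;9k\big(m\Lambda+\sqrt{H\Lambda}\big)\big\}.$$

*For every prompt $x$ and every $f$ of order $(k,m)$,*

$$\mathbb P_{y\sim\pi_0(\cdot\mid x)}\big(|f(y)|\ge e^{-L}\|f\|_\infty\big)\ge e^{-L}.$$

*In particular, $\mathbb E_\pi[f^2\mid x]\le e^{3L}\,\mathbb E_{\pi_0}[f^2\mid x]$ for every policy $\pi$.*

The sequence-level log-ratio can be of order $H\Lambda$. For fixed $k$ and $m$, the theorem replaces it by its square root.

The inequality also covers logistic heads with bounded logits, and attention pooling with a fixed query and bounded scores. To see this, take $\psi(p_1/p_2)$, where $p_1,p_2$ have order $(k,m)$, $1\le p_2\le B$, and a fixed link $\psi$ has slopes in $[1/B,1]$. The absolute difference of two such functions is within a factor $B^3$ of $|p_1p_2'-p_1'p_2|$, and $p_1p_2'-p_1'p_2$ has order $(2k,m)$.

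**Assumption 2 (Polynomial residual).** $r=p\circ e$, where $e$ is a pooled embedding of span $m$ and $p$ is a polynomial of degree at most $k$.

Neither $g^*$ nor $\hat g$ needs to be simple. Only their difference is modeled.

**Theorem 4.3 (Convergence rate).** *Under Assumptions 1 and 2, for every target policy, Algorithm 1 satisfies*

$$\mathbb E\big(\widehat V-V^*(\pi)\big)^2\le\frac7N+C\,e^{3L}\,\frac{D\log(en)}{n},$$

*where $C$ is a universal constant.*

### 4.3 Optimality

Put $\mathcal E=\min\{H,\,k(m+\sqrt H)\}$.

**Theorem 4.4 (Hidden residuals).** *For each $\eta\in(0,1)$ there are $c,C,H_0>0$ such that the following holds whenever $H\ge H_0$, $1\le k\le\frac15\log_2H$ and $1\le m\le H$. There exist an $\eta$-uniform $\pi_0$, a pooled embedding of span $m$ and dimension $d\le\sqrt H$, and a polynomial $f$ of degree at most $k$ in this embedding, with*

$$\mathbb E_Uf\ge\tfrac12,\qquad\|f\|_\infty\le(Ck)^k,\qquad\mathbb E_Pf^2\le e^{-c\mathcal E}.$$

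The construction runs about $k/2$ quadratic controllers on the same tokens, each at its own time scale. A controller can be defeated only by two large deviations whose distance matches its scale. Defeating $j$ controllers therefore takes at least $j$ large deviations, which produces the factor $k$.

History dependence is essential here. If tokens are independent under $P$, expansion in an orthonormal product basis gives

$$f(y)^2\le\mathbb E_Pf^2\sum_{|S|\le km}\prod_{t\in S}\Big(\frac1{P(y_t)}-1\Big)\le(H/\delta)^{km}\,\mathbb E_Pf^2.$$

Define the *label complexity* $n^*(\epsilon)$ as the least $n$ with the following property. For every pooled embedding of span $m$ and dimension $d\le H$, and every proxy, some estimator with $n$ labels and finitely many target samples has mean absolute error at most $\epsilon$ on all instances satisfying Assumptions 1 and 2.

**Theorem 4.5 (Label complexity).** *Fix $v$ and $\delta<1/v$. There are $c,C,H_0>0$ such that, for $H\ge H_0$, $1\le k\le\frac15\log_2H$, $1\le m\le H$ and $\epsilon\le1/16$,*

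$$\frac{e^{c\mathcal E}}{\epsilon^2}\;\le\;n^*(\epsilon)\;\le\;\frac{e^{C\mathcal E}\log(1/\epsilon)}{\epsilon^2}.$$

*The lower bound holds even if $\pi_0$ and $\pi$ are known. For the uniform target, $e^{c\mathcal E}$ labels are still needed to reach accuracy $(Ck)^{-k}$.*

### 4.4 Multi-turn Interactions

Xiang et al. leave sequential evaluation open. Consider a Markov decision process with finitely many states, action set $\mathcal A$ and horizon $H$. Policies may depend on the whole history. A function of the trajectory is *additive* if it equals $\sum_tf_t(s_t,a_t)$.

**Theorem 4.6 (History-dependent logging).** *Suppose $\pi_0$ gives every action probability at least $\delta$. Suppose also that $\mathbb P_\pi(s_t=s)\le C_0\,\mathbb P_{\pi_0}(s_t=s)$ for all $\pi,t,s$. Then, for every additive $f$ and every $\pi$,*

$$|\mathbb E_\pi f|\le\frac{1+2C_0}{\delta}\,\exp\Big\{2\sqrt{H\Lambda\log(1+2C_0)}\Big\}\;\mathbb E_{\pi_0}|f|.$$

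*For fixed $\delta<1/v$, a factor $e^{c\sqrt H}$ is necessary, already with one state and $C_0=1$.*

Applied to the error of an additive reward model fitted to whole-conversation labels, this bounds its bias under every target policy. It also shows that a polynomial change of measure like that of Jia et al. (2025) cannot extend to history-dependent logging.

## 5 Conclusion and Limitation

For local pooled embeddings and low-degree residuals, semantic overlap reduces the exponent of the label complexity from $H$ to $\sqrt H$. No estimator reduces it further, even with access to likelihoods.

The results are worst-case and theoretical; we report no experiments, and the constants are not practical. We assume a fixed response length, a token floor and a correctly specified residual. Theorems 4.4 and 4.5 use position-dependent features, and the statistical lower bound uses label noise. The upper bound holds for all $k$, but we prove it sharp only for $k\le\frac15\log_2H$. General analytic residuals remain open.

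## References

- Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023). Prediction-powered inference. *Science*, 382.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8.
- Duan, Y., Jia, Z., and Wang, M. (2020). Minimax-optimal off-policy evaluation with linear function approximation. *ICML*.
- Gács, P. (2001). Reliable cellular automata with self-organization. *Journal of Statistical Physics*, 103.
- Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Holzmann, H. and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.
- Jia, Z., Rakhlin, A., and Xie, T. (2025). Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. *ICML*.
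- Kalavasis, A., Zadik, I., and Zampetakis, M. (2024). Transfer learning beyond bounded density ratios. arXiv:2403.11963.
- Kuo, F. Y., Sloan, I. H., Wasilkowski, G. W., and Woźniakowski, H. (2010). On decompositions of multivariate functions. *Mathematics of Computation*, 79.
- Liu, Q., Li, L., Tang, Z., and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.
- Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4.
- Reygner, J. and Touboul, A. (2022). Reweighting samples under covariate shift using a Wasserstein distance criterion. *Electronic Journal of Statistics*, 16.
- Santha, M. and Vazirani, U. V. (1986). Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33.
- Schalkwijk, J. P. M. and Kailath, T. (1966). A coding scheme for additive noise channels with feedback, I. *IEEE Transactions on Information Theory*, 12.
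- Swaminathan, A., Krishnamurthy, A., Agarwal, A., Dudík, M., Langford, J., Jose, D., and Zitouni, I. (2017). Off-policy evaluation for slate recommendation. *NeurIPS*.
- Viel, S. (2026). Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.
- Xiang, L., Zhang, W., and Cai, H. (2026). OTROPE: Optimal transport-based robust off-policy evaluation for large language models. arXiv:2609.36264.
- Xie, Z., Xiang, S., He, H., and Liu, D. (2026). Quotient DAGs for off-policy evaluation: Forward-flow importance sampling and exact slate propensities. arXiv:2605.29500.

## Appendix

## A Related Work

**Off-policy Evaluation.** Marginalized importance sampling avoids trajectory ratios by using Markov states and per-step rewards (Liu et al., 2018). Xie et al. (2026) merge histories that are equivalent for evaluation. With linear function classes, coverage is measured by a divergence restricted to the class (Swaminathan et al., 2017; Duan et al., 2020). Theorems 4.2 and 4.4 determine the worst-case size of such restricted coverage under a token floor.

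**Transport and Matching.** Reygner and Touboul (2022) connect Wasserstein reweighting with nearest neighbors. Holzmann and Meister (2024) and Viel (2026) analyze matching and local polynomial corrections under conditions on the covariate laws. Here we derive the needed comparison of laws from the generation process.

**Polynomials and Imperfect Sources.** Assumption 1 describes the sources of Santha and Vazirani (1986). A nonzero degree-$k$ polynomial on the Boolean cube is nonzero on at least a $2^{-k}$ fraction of it (Nisan and Szegedy, 1994). That argument extends to such sources, but it does not control the polynomial's size. Carbery and Wright (2001) control the size under log-concave laws. Lemma 4.1 does so for history-dependent sources.

**Feedback.** The successive refinement in our lower bound is borrowed from feedback coding (Schalkwijk and Kailath, 1966). Sharing tokens through orthogonal sign patterns is code-division multiplexing. Sorting errors by scale is in the spirit of Gács (2001).

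## B Theoretical Analysis

Fix $\sigma:\mathcal A\to\{-1,0,1\}$ with $\lfloor v/2\rfloor$ tokens of each nonzero sign, and let $\bar\sigma=2\lfloor v/2\rfloor/v\ge2/3$. For $|u|\le\eta/2$, the token law $(1+u\sigma(\cdot)/\bar\sigma)/v$ is $\eta$-uniform and gives $\sigma$ mean $u$. We call it the law with *bias* $u$.

### B.1 Proof of Proposition 1

Let $e(y)=H^{-1}\sum_t\sigma(y_t)$, and let $\pi_0$ draw independent tokens with bias $-\eta/2$. Take noiseless labels. By Hoeffding's inequality, with probability at least $1-ne^{-\eta^2H/32}$, all labeled responses have $e\le-\eta/4$.

(a) Take $r=e/2$. Then $V^*(\pi)=1/2$, while on this event $\widehat V_w\le1/2-\eta/8$.

(b) Take a smooth, nondecreasing, $1$-Lipschitz $\psi$ that equals $0$ on $(-\infty,-\eta/4]$ and $\eta/16$ on $[0,\infty)$. On the same event, the residuals $0$ and $\psi\circ e$ give identical data. Their target values differ by at least $\eta/32$, since $U(e\ge0)\ge1/2$. The two errors thus sum to at least $\eta/32$ on that event. ∎

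### B.2 Proof of Lemma 4.1

**Anchored components.** All norms are sup norms. Fix an anchor value $o_s$ for each variable. A function $g$ of variables $t+1,\dots,T$ has a unique expansion $g=\sum_{S\subseteq(t,T]}g_S$, where $g_S$ depends only on $b_S$ and vanishes whenever $b_s=o_s$ for some $s\in S$ (Kuo et al., 2010). Explicitly,

$$g_S(b)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}g(b_A,o_{A^c}).$$

In particular, $f_S=0$ for $|S|>j$. By uniqueness, fixing the variables in $(t,t']$ at values $b$ produces a function $g'$ with

$$g'_S=\sum_{A\subseteq(t,t']}g_{A\cup S}(b_A,\cdot). \tag{2}$$

**A weighted maximum.** Define

$$\mu_t(S)=\prod_{s\in S}4^{2(s-t)-1},\qquad M_t(g)=\max_{S\subseteq(t,T]}\mu_t(S)\|g_S\|.$$

Call $S$ *leading* if it attains this maximum. We will use

$$\sum_{A\subseteq(t,T]}\frac1{\mu_t(A)}\le\prod_{i\ge1}\big(1+4^{1-2i}\big)\le e^{4/15}<\frac43. \tag{3}$$

The nonempty sets contribute less than $1/3$ to this sum.

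**Claim.** Fix $t$ and values of $B_1,\dots,B_t$. If $g\ne0$ has a leading set of size at most $j$, then with conditional probability at least $q^j$,

$$|g(B_{t+1},\dots,B_T)|\ge\tfrac23\,16^{-j(T-t)}M_t(g).$$

We argue by induction on $j$, writing $M=M_t(g)$. If $\emptyset$ is leading, (3) gives $|g|\ge M-M/3$ everywhere. A leading set of size less than $j$ is covered by induction. So let $S$ be leading with $|S|=j\ge1$. Put

$$u=\min S,\qquad S'=S\setminus\{u\},\qquad\Delta=u-t.$$

*Before time $u$.* Let the variables in $(t,u)$ take arbitrary values, giving $g'$. By (2) and (3),

$$\|g'_S\|\ge\frac M{\mu_t(S)}-\sum_{\emptyset\ne A\subseteq(t,u)}\frac M{\mu_t(A)\mu_t(S)}\ge\frac{2M}{3\mu_t(S)}.$$

*At time $u$.* Fixing variable $u$ at $b$ gives a function $h$ with $h_{S'}=g'_{S'}+g'_S(b,\cdot)$. Compare $b=o_u$ with a value at which $\|g'_S\|$ is attained. The two resulting components are at distance $\|g'_S\|$, so one of these values gives

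$$\|h_{S'}\|\ge\frac M{3\mu_t(S)}.$$

This value is determined by the variables before $u$. Hence $B_u$ equals it with conditional probability at least $q$. Suppose that it does.

*Leading sets shrink.* We have

$$\mu_u(S')=\mu_t(S)\,4^{-(2\Delta-1)}16^{-\Delta(j-1)}=4\cdot16^{-\Delta j}\mu_t(S).$$

Therefore

$$\mu_u(S')\|h_{S'}\|\ge\tfrac43\,16^{-\Delta j}M.$$

For any $R\subseteq(u,T]$ with $|R|\ge j$, (2) and (3) give

$$\mu_u(R)\|h_R\|\le16^{-\Delta|R|}\sum_{A\subseteq(t,u]}\frac M{\mu_t(A)}<\tfrac43\,16^{-\Delta j}M.$$

So every leading set of $h$ has size at most $j-1$, and $M_u(h)\ge16^{-\Delta j}M$. By induction, with further conditional probability at least $q^{j-1}$,

$$|g|\ge\tfrac23\,16^{-(j-1)(T-u)}\,16^{-\Delta j}M\ge\tfrac23\,16^{-j(T-t)}M.$$

This proves the claim. Apply it at $t=0$, and note that (3) gives $\|f\|_\infty\le\frac43M_0(f)$. ∎

### B.3 Proof of Theorem 4.2

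A response maximizing $|f|$ has probability at least $\delta^H$, which handles $L=H\Lambda$.

Otherwise, cut the response into blocks of length $\ell=m+\lfloor\sqrt{H/\Lambda}\rfloor$, the last possibly shorter. There are $T\le\sqrt{H\Lambda}+1$ blocks. A run of at most $m$ tokens meets at most two of them. Lemma 4.1 thus applies with $j=2k$ and $q=\delta^\ell$. Since $\Lambda\ge\log2$,

$$-\log q^{2k}\le2k\big(m\Lambda+\sqrt{H\Lambda}\big),$$

$$\log\big(2\cdot16^{2kT}\big)\le\Lambda+8k\Lambda+(8\log2)\,k\sqrt{H\Lambda}.$$

Both are at most $9k(m\Lambda+\sqrt{H\Lambda})$. The second assertion follows from $\mathbb E_\pi[f^2\mid x]\le\|f\|_\infty^2$. ∎

### B.4 Proof of Theorem 4.3

We use Theorem 11.3 of Györfi et al. (2002). Suppose the regression function is bounded by $K$, lies in a linear space of dimension at most $D$, and the conditional variance is at most $K^2$. Then least squares over that space, clipped to $[-K,K]$, has expected squared $L^2$ error at most $CK^2D\log(en)/n$, for a universal $C$. With $K=2$, this gives

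$$\mathbb E\|\hat r-r\|_{L^2(P)}^2\le4CD\log(en)/n.$$

Condition on $\mathcal D_1$, fix a prompt $x$, and let $f=(\hat p\circ e-r)(x,\cdot)$. This function has order $(k,m)$. Since $|r|\le1$ and clipping occurs at $\pm2$,

$$\min(|f|,1)\le|\hat r-r|\le3\min(|f|,1).$$

Theorem 4.2 therefore yields

$$\mathbb E_{\pi_0}\big[(\hat r-r)^2\mid x\big]\ge e^{-3L}\min(\|f\|_\infty,1)^2\ge\tfrac19e^{-3L}\max_y(\hat r-r)^2(x,y).$$

Integrating over $\Phi$ gives $\|\hat r-r\|^2_{L^2(Q)}\le9e^{3L}\|\hat r-r\|^2_{L^2(P)}$, which bounds the squared conditional bias of $\widehat V$. Its summands lie in $[-2,3]$, so its conditional variance is at most $7/N$. ∎

### B.5 Proof of Theorem 4.4

Constants depend only on $\eta$, and $H$ is assumed large.

**Long spans.** Suppose $m\ge\sqrt H$. Take $k'=\min(k,\lfloor H/m\rfloor)\le\sqrt H$ disjoint runs of length $m$. For each run, let one coordinate of $e$ indicate that its average sign is at least $-\eta/4$. Let $f$ be the product of these coordinates, and let $\pi_0$ draw independent tokens with bias $-\eta/2$. Hoeffding's inequality gives

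$$\mathbb E_Pf^2\le e^{-\eta^2k'm/32},\qquad\mathbb E_Uf\ge1-k'e^{-\eta^2m/32}\ge\tfrac12.$$

Since $k'm\ge\mathcal E/2$, this settles the case.

For $m<\sqrt H$, it suffices to obtain $\mathbb E_Pf^2\le e^{-ck\sqrt H}$ with span $1$. Put

$$J=\max(1,\lfloor k/2\rfloor),\qquad T=\lfloor\eta\sqrt H/64\rfloor,\qquad\alpha=\eta/4.$$

Then $J\ge k/3$ and $16^J\le H^{2/5}$. Let $\ell$ be the largest multiple of $2^J$ with $T\ell\le H$, so that $\ell\ge32\sqrt H/\eta$. We use $T$ consecutive blocks of length $\ell$. Any remaining tokens are uniform.

**Step 1: $J$ channels on the same tokens.** Within each block, let $\chi_t$ run through $\{\pm1\}^J$, taking each value equally often. Define

$$\xi_s=\frac1\ell\sum_{t\in\text{block }s}\sigma(y_t)\chi_t\in[-1,1]^J.$$

For a unit vector $b$, the averages of $\langle b,\chi_t\rangle^2$ and $\langle b,\chi_t\rangle^4$ over a block are $1$ and at most $3$. By Hölder's inequality, the average of $|\langle b,\chi_t\rangle|$ is at least $1/2$. So the convex set

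$$\Big\{\ell^{-1}\textstyle\sum_tu_t\chi_t:\ |u_t|\le\eta/2\Big\}$$

has support function at least $\alpha$ on unit vectors, and contains the Euclidean ball of radius $\alpha$.

At the start of each block, the policy chooses a *request* $a$ in that ball as a function of the past. It then draws the block's tokens independently, with biases $u_t$ chosen to make the conditional mean of $\xi_s$ equal to $a$. Every such policy is $\eta$-uniform.

Call the block *bad* if $\|\xi_s-a\|_2>\alpha/4$, and *good* otherwise. For a unit vector $b$, Hoeffding's inequality bounds the conditional probability of $\langle b,\xi_s-a\rangle>\alpha/8$ by $e^{-\ell\alpha^2/128}\le e^{-T}$. The unit sphere has a $\frac12$-net of size at most $5^J$. Hence, given any history,

$$\mathbb P(\text{the block is bad})\le\beta:=5^Je^{-T}. \tag{4}$$

**Step 2: Registers.** Let $\gamma=2\sqrt J/\alpha$ and $\Gamma=2\gamma\ge1$. A *register* of length $\nu$ on channel $i$, occupying blocks $s+1,\dots,s+\nu$, is the statistic

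$$X=\gamma\sum_{h=1}^\nu2^{1-h}\xi_{s+h,i}.$$

It is a weighted sum of token signs, and $|X|\le\Gamma$. Registers on one channel will occupy disjoint blocks. The registers are the coordinates of the embedding.

Each register receives a *target* $\zeta\in[-1,1]$, determined by earlier tokens. Set

$$a_1=\zeta/\gamma,\qquad a_{h+1}=2(a_h-\xi_{s+h,i}).$$

In block $s+h$, coordinate $i$ of the request is $a_h$ if all earlier blocks of this register were good. Otherwise it is $0$. An idle channel also requests $0$.

These requests lie in the ball of radius $\alpha$ for every history. Coordinates of newly started registers have joint norm at most $\sqrt J/\gamma=\alpha/2$. The other coordinates can be nonzero only if the preceding block was good. Each is then zero or twice that block's error in its channel, so their joint norm is at most $\alpha/2$.

Call a register *intact* if all its blocks are good. Since $\zeta-X=\gamma2^{-\nu}a_{\nu+1}$, an intact register satisfies

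$$|X-\zeta|\le\Gamma2^{-\nu}. \tag{5}$$

If $k=1$, use one register of length $T$ with target $1$, and put $f=1-X$. Then $\mathbb E_Uf=1$ and $\|f\|_\infty\le1+\Gamma$. Moreover,

$$\mathbb E_Pf^2\le\Gamma^24^{-T}+(1+\Gamma)^2T\beta\le e^{-c\sqrt H}.$$

From now on, let $k\ge2$.

**Step 3: A quadratic controller on each channel.** On channel $i$, use registers of length

$$\nu_i=16^{i-1}\lceil6\log_2(2\Gamma)\rceil.$$

Since $16^J\le H^{2/5}$, we have $16\nu_i\le T$. Fix $i$ and write $\nu=\nu_i$, $\tau=\Gamma2^{-\nu}$ and $\theta=2^{-\nu/4}$. The choice of $\nu$ ensures

$$8\Gamma^2\tau\le\theta^2\le1/4. \tag{6}$$

Use $R=\lfloor T/(4\nu)\rfloor\ge4$ consecutive rounds. Round $j$ consists of a register $X_j$, then $\nu$ idle blocks, then a register $X_j'$, then $\nu$ idle blocks. Define gains $\lambda_1=8\Gamma$ and $\lambda_j=8\Gamma\theta^{j-2}$ for $j\ge2$. Set

$$\rho_0=1,\qquad\rho_j=\rho_{j-1}-\lambda_jX_jX_j',\qquad f_i=\rho_R.$$

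Thus $f_i$ is a fixed quadratic polynomial in the registers. Since $\sum_j\lambda_j\le24\Gamma$, it satisfies $\|f_i\|_\infty\le F:=25\Gamma^3$.

The target of $X_j$ is $\min\{1,|\rho_{j-1}|/\lambda_j+\tau\}$. The target of $X_j'$ is a value $\zeta\in[-1,1]$ minimizing $|\rho_{j-1}-\lambda_jX_j\zeta|$.

Call the channel *safe* if no two bad blocks are at a distance in $(\nu,8\nu)$. Two blocks lying in different registers within two consecutive rounds are at such a distance. On a safe channel, therefore, any two consecutive rounds contain at most one register that is not intact.

Suppose the channel is safe and $|\rho_{j-1}|\le\lambda_j/2$. If $X_j$ is intact, (5) gives

$$|\rho_{j-1}|\le\lambda_jX_j\le|\rho_{j-1}|+2\lambda_j\tau.$$

There are three cases.

- Both registers are intact. The minimum defining the second target is zero, so $|\rho_j|\le\Gamma\tau\lambda_j$.
- Only $X_j$ is intact. Using $|X_j'|\le\Gamma$, we get $|\rho_j|\le2\Gamma|\rho_{j-1}|+2\Gamma\tau\lambda_j$.
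- Only $X_j'$ is intact. Since $\zeta=0$ is a candidate target, $|\rho_j|\le|\rho_{j-1}|+\Gamma\tau\lambda_j$.

We show by induction that $|\rho_j|\le\lambda_{j+1}/2$. This is clear for $j=0$. For $j=1$, (6) gives

$$|\rho_1|\le2\Gamma+16\Gamma^2\tau\le4\Gamma=\lambda_2/2.$$

For $j\ge2$, both registers are intact in at least one of rounds $j-1$ and $j$. The three cases and (6) then give

$$|\rho_j|\le4\Gamma^2\tau\lambda_{j-1}\le\theta^2\lambda_{j-1}/2\le\lambda_{j+1}/2.$$

Finally, $R-1\ge T/(8\nu)$. A safe channel thus has

$$|f_i|\le4\Gamma\theta^{R-1}\le F\,2^{-T/32}. \tag{7}$$

**Step 4: Unsafe channels require distinct bad blocks.** Let $K$ be the number of bad blocks. For each unsafe channel $i$, join two bad blocks whose distance lies in $(\nu_i,8\nu_i)$. These ranges are disjoint, so the edges are distinct.

The resulting graph has no cycle. Indeed, if the longest edge of a cycle came from channel $i$, its length would exceed $\nu_i$. The other edges would have total length less than $8\nu_i/15$, contradicting the triangle inequality. Hence at most $K$ channels are unsafe.

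Put $f=\prod_{i=1}^Jf_i$. It has degree at most $2J\le k$, and $\|f\|_\infty\le F^J\le(Ck)^k$. The number of registers is at most $\sum_iT/(2\nu_i)\le\sqrt H$. By (7),

$$|f|\le F^J\,2^{-(J-K)T/32}.$$

By (4) and successive conditioning,

$$\mathbb E_P\,2^{KT/16}\le\big(1+\beta\,2^{T/16}\big)^T\le2.$$

Since $\log F=O(\log\log H)$, we conclude that

$$\mathbb E_Pf^2\le2F^{2J}\,2^{-JT/16}\le e^{-ck\sqrt H}.$$

**Step 5: The uniform target.** Under $U$, Hoeffding's inequality shows that all $|\xi_{s,i}|$ are at most $\ell^{-1/4}$, except with probability at most $2TJe^{-\sqrt\ell/2}$. On that event every register is at most $\Gamma\ell^{-1/4}$ in absolute value. Hence $|f_i-1|\le F\ell^{-1/2}$, and

$$f\ge1-JF\ell^{-1/2}=1-o(1).$$

The exceptional event contributes $o(1)$ to the mean, because $F^J=e^{O(\log H\log\log H)}$ and $\sqrt\ell\ge H^{1/4}$. Thus $\mathbb E_Uf\ge1/2$. ∎

### B.6 Proof of Theorem 4.5

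**Upper bound.** We have $L\le C\mathcal E$ and $\log D\le k\log(H+1)\le\mathcal E$. Apply Theorem 4.3 with $N\ge14/\epsilon^2$.

**Lower bound.** Apply Theorem 4.4 with $\eta=1-v\delta$, so that Assumption 1 holds. Take $\hat g\equiv1/2$ and Bernoulli labels. For $0<t\le1/2$, compare the residuals $0$ and $r=tf/\|f\|_\infty$.

The Kullback–Leibler divergence per label is at most the $\chi^2$ divergence, which is

$$4\,\mathbb E_Pr^2\le16t^2e^{-c\mathcal E}.$$

The unlabeled data have the same law in both cases. If $n\le e^{c\mathcal E}/(32t^2)$, Pinsker's inequality bounds the total variation distance between the two data laws by $1/2$. Every estimator then has mean absolute error at least $|\mathbb E_Qr|/4$ in one of the two cases.

Let $\pi$ output a maximizer of $|f|$, and take $t=8\epsilon$. The error is at least $2\epsilon$, so $n^*(\epsilon)>e^{c\mathcal E}/(2048\epsilon^2)$. For $\pi=U$, take $t=1/2$. The error is at least $(Ck)^{-k}/16$ unless $n>e^{c\mathcal E}/8$. Adjusting the constants proves both statements. ∎

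### B.7 Proof of Theorem 4.6

Cut time into $T=\lceil H/\ell\rceil$ blocks of length at most $\ell$, starting at times $t_1,\dots,t_T$. Let $W_j^+(s)$ and $W_j^-(s)$ be the largest and smallest expected values of $\sum_{t\ge t_j}f_t$ over policies started from $s_{t_j}=s$. Define

$$\Delta_j=\sup_\pi\mathbb E_\pi\big(W_j^+-W_j^-\big)(s_{t_j}),\qquad\Delta_{T+1}=0,\qquad A=\delta^{-\ell}\,\mathbb E_{\pi_0}|f|.$$

Let $\pi^+$ follow a maximizing Markov policy in block $j$ and follow $\pi_0$ elsewhere. Define $\pi^-$ likewise with a minimizing policy. Their trajectory densities relative to $\pi_0$ are at most $\delta^{-\ell}$, so $|\mathbb E_{\pi^\pm}f|\le A$.

The two policies agree before block $j$. After block $j$, given any history, the expected remaining sum lies between $W_{j+1}^-$ and $W_{j+1}^+$. The Bellman equations and the coverage assumption therefore give

$$2A\ge\mathbb E_{\pi^+}f-\mathbb E_{\pi^-}f\ge\mathbb E_{\pi_0}\big(W_j^+-W_j^-\big)(s_{t_j})-2\Delta_{j+1}\ge\Delta_j/C_0-2\Delta_{j+1}.$$

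Hence $A+\Delta_j\le(1+2C_0)(A+\Delta_{j+1})$. Iterating,

$$|\mathbb E_\pi f|\le|\mathbb E_{\pi_0}f|+\Delta_1\le(1+2C_0)^T\,\delta^{-\ell}\,\mathbb E_{\pi_0}|f|.$$

Choosing $\ell=\lceil\sqrt{H\log(1+2C_0)/\Lambda}\,\rceil$ gives the stated bound.

For necessity, use one state and the construction of Theorem 4.4 with $k=m=1$ and $\eta=1-v\delta$. Its function $f$ is additive, with $\mathbb E_Uf\ge1/2$ and $\mathbb E_{\pi_0}|f|\le e^{-c\sqrt H/2}$. ∎
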